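\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Secure Distributed Data Storage Against a Mobile Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Secure regenerating codes protect a file from an eavesdropper who
observes at most $\ell$ nodes during the whole life of a storage
system. We study a \emph{mobile} eavesdropper, who may observe any
number of nodes provided that at most $\ell$ of them are in service at
the same time. The system has $n$ nodes, any $k<n$ of which recover the
file. The only communication is repair, in which each of the $n-1$
survivors sends $\beta$ symbols to a replacement node. We show that if
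nodes never modify their stored data, as in the standard model, then
the secrecy capacity is zero for every finite node size, even for
$\ell=1$. If nodes may rewrite their own storage using private
randomness, then perfect secrecy can be kept forever, for every
$\ell<k$, using repair messages alone. In the bandwidth-limited regime,
mobility then costs only a constant factor in capacity, provided that
$k/n$ is bounded away from zero and $\ell\le(1/2-\eps)k$ for a fixed
$\eps>0$. The condition on $k/n$ is necessary, since the capacity never
exceeds $5(k-\ell+1)^2\beta$. The capacity is $\Theta(k^2\beta)$ for
$\ell=1$, and is exactly $\beta/k$ when $n=k+1$ and $\ell=k-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed storage system is meant to outlive its nodes. A node that
fails is replaced by a new one, which downloads data from the
survivors, and regenerating codes \cite{DGWWR} allow this to go on
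indefinitely with little repair traffic. Pawar, El Rouayheb and
Ramchandran \cite{PRR,PRRj} asked how much data such a system can hide
from an eavesdropper, Eve, who sees the downloads of $\ell$ nodes.
Suppose that any $k$ of the $n$ nodes must recover the file, that every
survivor sends $\beta$ symbols in a repair, and that storage is
unconstrained. They showed that the answer is
\begin{equation}\label{eq:static}
C_s(\beta)=\sum_{i=\ell+1}^{k}(n-i)\beta .
\end{equation}
Later work treated other repair degrees \cite{SRK}, limited storage
\cite{TACB,YLSY,EKM} and two-round repair \cite{HB}.

In these papers Eve is confined to $\ell$ nodes, or to $\ell$ fixed
positions, for the entire lifetime of the system. This is hard to
justify in a peer-to-peer network that keeps admitting new peers. One
may hope that few of the \emph{current} peers are compromised, but the
number of peers that were \emph{ever} compromised grows without bound.
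We therefore require only that at most $\ell$ compromised nodes be
active at any one time.

Such an adversary is called mobile \cite{OY}, and the known defense is
proactive secret sharing \cite{HJKY}. The shares are periodically
refreshed, or are handed from one committee to the next \cite{DJ}.
These protocols can be made efficient \cite{BELO}, and the committees
can be short-lived \cite{fluid,layered}. However, they rely on rounds in
which a whole group of parties receives messages. Repair offers no such
round. A node receives data only once, when it joins, and it does so
alone. It may fail immediately afterwards, while other nodes stay
forever and never hear anything again. We ask whether this traffic is
enough to keep a file secret forever, and at what cost.

The answer depends on a detail of the model. If stored data is never
modified, as in \cite{DGWWR,PRR}, then nothing can be hidden. If a
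helper may toss coins and remember the outcome, then repair suffices
for every $\ell<k$. Moreover, at any fixed rate $k/n$, a constant
fraction of \eqref{eq:static} survives even when $\ell$ is a fixed
fraction of $k$ below one half. On the other hand, the capacity is
bounded independently of $n$, whereas \eqref{eq:static} grows linearly
with $n$.

The rest of the paper proceeds as follows. Section~\ref{sec:model} sets
up the model and Section~\ref{sec:results} states the results.
Section~\ref{sec:special} treats systems that do not rewrite their
storage. Section~\ref{sec:upper} proves upper bounds for general
systems, Section~\ref{sec:codes} gives the codes, and
Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}
\subsection{Distributed storage system}
A system $\mathcal D(n,k)$, with $k<n$, has $n$ \emph{slots}, each
occupied by one \emph{active} node. A source holds a file $S$, uniform
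over $\F^R$, and private randomness. It sends a finite message to each
of the $n$ initial nodes and leaves. Nodes then fail one at a time, in
an arbitrary order. After each failure a new node takes the empty slot,
and each of the $n-1$ survivors, called \emph{helpers}, sends it at most
$\beta$ symbols. There is no other communication. We order the nodes by
age, ordering the initial ones arbitrarily. All operations may depend on
past failures, but not on future ones. Entropies are in $q$-ary units.

Node $v$ has a download $D_v$ and private \emph{coins} $Q_v$, which are
independent uniform symbols. Everything that it ever stores or sends is
a function of
\[
W_v=(D_v,Q_v).
\]
Its stored content $C_v$ consists of at most $\alpha<\infty$ symbols. A
set used as a subscript denotes the corresponding tuple.

\subsection{Write-Once and Rewritable Codes}
The first content of a node is a function of its download and of fresh
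coins. Each message of a helper is a function of its content and of
fresh coins. In a \emph{write-once} code the content never changes, and
the coins used for a message are forgotten. This class contains all
exact-repair and functional-repair codes in the sense of
\cite{DGWWR,PRR}. In a \emph{rewritable} code, a helper may also replace
its content by a function of the old content and of the coins that it
tossed during the repair.

\subsection{Eavesdropper Model}
Fix a finite sequence of failures. A set $E$ of nodes is
\emph{$\ell$-admissible} if at most $\ell$ of its members are active at
any time. A failed node and its replacement are not active at the same
time. Eve chooses such a set and observes $W_E$. Thus a node is either
compromised for its whole life or \emph{honest}. As in \cite{PRR}, Eve
is passive, she knows the code, and neither the failures nor $E$ depend
on the data. We assume $1\le\ell<k$ throughout.

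\section{Problem Statement and Results}\label{sec:results}
\subsection{Secrecy Capacity}
A code is \emph{secure} if, after every finite sequence of failures,
\begin{align}
H(S|C_K)&=0 &&\text{for all sets $K$ of $k$ active nodes},\label{eq:rec}\\
I(S;W_E)&=0 &&\text{for all $\ell$-admissible $E$}.\label{eq:sec}
\end{align}
One code, with one finite $\alpha$, must serve sequences of every
length. We work in the bandwidth-limited regime of \cite{PRR}, where
$\alpha$ may be chosen freely. The \emph{mobile secrecy capacity}
$C_m(\beta)$ is $\beta$ times the supremum, over all secure rewritable
codes, of the ratio of the file size to the size of a repair message.

\subsection{Results}
We first show that the standard model admits no secure code.

\begin{theorem}[Write-Once Codes]\label{thm:zero}
Suppose that a write-once code satisfies \eqref{eq:rec}, and satisfies
\eqref{eq:sec} for all $1$-admissible sets of at most $L$ nodes. Then,
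whatever its repair bandwidth,
\[
R\le \frac{n^3\alpha}{2L}.
\]
In particular, every secure write-once code has $R=0$.
\end{theorem}

The remaining results concern rewritable codes.

\begin{theorem}[Upper Bounds]\label{thm:upper}
\leavevmode

(a) $C_m(\beta)\le 5(k-\ell+1)^2\beta$.

(b) If $\ell=k-1$, then $C_m(\beta)\le (n-k)\beta/k$.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:lower}
\leavevmode

(a) For all $\ell<k<n$,
\[
C_m(\beta)\ge
\frac{\binom{k}{\ell+2}+(n-k)\binom{k}{\ell+1}}
{(\ell+1)\binom{n-2}{\ell}}\,\beta>0 .
\]

(b) If $a=\lfloor (k-2\ell-4)/6\rfloor\ge1$, then
\[
C_m(\beta)\ge \frac{a^4}{3n^2}\,\beta .
\]
The bound in (b) is achieved by an explicit linear code over any field
with $q\ge n+a$, with storage $\alpha=O(n\beta)$.
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode

(i) Let $\eps,\rho>0$ and $\ell\le(1/2-\eps)k$. Then $C_m/C_s\le40k/n$.
If $k\ge\rho n$, then $C_m/C_s\ge c$ for a constant $c>0$ that depends
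only on $\eps$ and $\rho$.

(ii) If $\ell=1$, then $k(k-1)\beta/12\le C_m(\beta)\le5k^2\beta$.

(iii) If $n=k+1$ and $\ell=k-1$, then $C_m(\beta)=\beta/k$.
\end{corollary}

\begin{IEEEproof}
In (i) we have $kn\beta/8\le C_s\le kn\beta$, so the upper bound follows
from Theorem~\ref{thm:upper}(a). For $k$ large in terms of $\eps$ we
have $a\ge\eps k/6$, and Theorem~\ref{thm:lower}(b) gives the lower
bound. Only finitely many triples $(n,k,\ell)$ with $k\ge\rho n$ remain,
and Theorem~\ref{thm:lower}(a) covers them. For (ii), use
Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(a) with
$\binom k3+(n-k)\binom k2\ge\binom k2\frac{n-2}{3}$. In (iii),
Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(a) coincide.
\end{IEEEproof}

\section{Special Cases}\label{sec:special}
\subsection{Systems Using Exact Repair}
The code that attains \eqref{eq:static} always restores the lost content
exactly. A mobile Eve defeats it with one node at a time. She reads the
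node in the first slot, waits until it fails, reads the next node that
joins in the second slot, and so on. After $k$ slots she has the file.

One might hope to escape this by changing the content at every repair,
or by letting new nodes add their own keys. We now show that this cannot
work without rewriting. A long-lived node has only finitely much
information to give away, and Eve can collect it.

\subsection{Write-Once Systems}
We prove Theorem~\ref{thm:zero}. Let $\eps=n\alpha/L$. We build a
failure sequence and a set $E$ in rounds $j=1,\dots,n$. We write $V$ for
the downloads of the nodes placed in $E$ so far.

Let $w_j$ be the node in slot $j$ at the start of round $j$. Suppose
that some continuation of the sequence spares slots $1,\dots,j$ and ends
with a repair in which $w_j$ sends a message $M$ with
$I(C_{w_j};M|V)>\eps$. We then append this continuation, add its last
new node to $E$, and let that node fail. This lowers $H(C_{w_j}|V)$ by
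more than $\eps$, so it can be repeated at most $\alpha/\eps$ times. The
round ends when no such continuation exists. Let $V_j$ be the value of
$V$ at that point, with $V_0$ empty. The final set $E$ is
$1$-admissible and has at most $L$ nodes.

We claim that, in every continuation from the end of round $j$ that
spares slots $1,\dots,j$, the contents $Z_j$ of slots $j+1,\dots,n$
satisfy
\begin{equation}\label{eq:freeze}
H(S|V_j,Z_j)\le\binom j2\eps .
\end{equation}
For $j=0$ this follows from \eqref{eq:rec}. Assume it for $j$, and take
a continuation from the end of round $j+1$ that spares slots
$1,\dots,j+1$. Extend it by a failure in slot $j+1$, and let
$M_1,\dots,M_j$ be the messages that $w_1,\dots,w_j$ send. The new
content of slot $j+1$ is a function of these messages, of $Z_{j+1}$ and
of fresh coins. The induction hypothesis therefore gives
\[
H(S|V_j,Z_{j+1},M_1,\dots,M_j)\le\binom j2\eps .
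\]
Each $M_i$ is a function of $C_{w_i}$ and of fresh coins, so
\[
I(S;M_i|V_j,Z_{j+1},M_1,\dots,M_{i-1})\le I(C_{w_i};M_i|V_i)\le\eps,
\]
where the last inequality is the stopping rule of round $i$. Hence
$H(S|V_j,Z_{j+1})\le\binom j2\eps+j\eps$. Since $V_{j+1}$ contains
$V_j$, this proves \eqref{eq:freeze} for $j+1$.

Taking $j=n$ and using secrecy, we obtain
$R=H(S|V_n)\le\binom n2\eps\le n^3\alpha/(2L)$.\hfill$\blacksquare$

\section{Upper Bounds on Secrecy Capacity}\label{sec:upper}
A rewritable node never runs out of randomness. However, if one slot
fails many times in a row, the downloads into that slot eventually
reveal almost nothing new about the past. Both parts of
Theorem~\ref{thm:upper} exploit this.

\subsection{The General Bound}
We use the rectangle property of communication protocols: given $S$ and
all downloads up to some time, the coins of the nodes are independent.
Indeed, the event that these variables take specified values is the
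intersection of an event about the source with one event about each
$Q_v$.

It suffices to prove (a) for $\ell=1$. For larger $\ell$, let $\ell-1$
initial nodes be compromised and never fail, and fix their downloads and
coins. The file stays uniform, and their contents and messages become
constants. What remains is a code for $\mathcal D(n-\ell+1,k-\ell+1)$
that is secure against $1$-admissible sets.

If a set $K$ of $k$ active nodes consists of replacement nodes, then
$R=I(S;D_K|Q_K)\le k(n-1)\beta$. This settles the case $n\le2k$. Assume
$n>2k$ and fix $\eps>0$.

\emph{The failure sequence.} In stage $i=1,\dots,n$, slot $i$ fails
repeatedly. Let $\Omega$ consist of $S$ and all downloads before the
stage, and let $V$ be Eve's downloads before the stage. The successive
downloads $D^{(1)},D^{(2)},\dots$ into the slot satisfy
\[
\sum_{t\ge1} I(\Omega;D^{(t)}|V,D^{(1)},\dots,D^{(t-1)})\le H(\Omega)<\infty .
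\]
We end the stage at an index $t$ whose term is at most $\eps$. The first
$t-1$ new nodes are compromised. The last one is honest, and we call it
node $i$. The compromised set is $1$-admissible, and nodes $1,\dots,n$
are all active at the end.

Let $T_i$ consist of $S$ and all downloads that precede $D_i$, and let
$V_i$ be Eve's downloads among them. Since $Q_i$ is independent of
$(T_i,D_i)$,
\begin{equation}\label{eq:stale}
I(T_i;W_i|V_i)\le\eps .
\end{equation}

\emph{The data collector.} Put
\[
\theta=k\beta\Big(1+\frac{2(n-1)}{n-k+1}\Big)\le5k\beta .
\]
Start with $K=\emptyset$ and scan $i=n,n-1,\dots,1$. Add $i$ to $K$ if
$I(W_i;W_K|T_i)\le\theta$, and stop when $|K|=k$. We show that this size
is reached. Otherwise, for the final $K$, each of the at least $n-k+1$
indices $i\notin K$ satisfies
\begin{align*}
\theta<I(W_i;W_K|T_i)
={}&I(D_i;Q_K|T_i)+I(D_i;D_K|T_i,Q_K)\\
&+I(Q_i;D_K|T_i,D_i,Q_K).
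\end{align*}
By the rectangle property, the messages in $D_i$ that come from outside
$K$ are independent of $Q_K$ given $T_i$. So the first term is at most
$k\beta$. Since $T_{i'}$ contains $(T_i,D_i)$ for $i'>i$, the second
terms sum to at most $H(D_K)$.

For the third term, let $Y_i$ consist of $S$, the randomness of the
source, and the coins of all nodes older than $i$. Then $(T_i,D_i)$ is a
function of $Y_i$, and $Q_i$ is independent of $(Y_i,Q_K)$. So the third
term is at most $I(Q_i;D_K|Y_i,Q_K)$. Since $Y_{i'}$ contains
$(Y_i,Q_i)$ for $i'>i$, these also sum to at most $H(D_K)$. Therefore
\[
(n-k+1)(\theta-k\beta)<2H(D_K)\le2k(n-1)\beta,
\]
which contradicts the definition of $\theta$.

\emph{The bound.} Write $K=\{i_1<\dots<i_k\}$ and
$K_t=\{i_t,\dots,i_k\}$, with $K_{k+1}=\emptyset$. Let
$J_t=I(S;V_{i_t},W_{K_t})$ for $t\le k$, and let $J_{k+1}=I(S;V_{i_k})$.
Then $J_1=R$ by \eqref{eq:rec}, and $J_{k+1}=0$ by \eqref{eq:sec}. With
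$i=i_t$,
\begin{align*}
J_t&\le J_{t+1}+I(S;W_i|V_i,W_{K_{t+1}})\\
&\le J_{t+1}+I(T_i;W_i|V_i)+I(W_i;W_{K_{t+1}}|T_i)\\
&\le J_{t+1}+\eps+\theta .
\end{align*}
The second line holds because $T_i$ contains $S$ and $V_i$. The third
uses \eqref{eq:stale} and the rule by which $i$ was selected. Thus
$R\le k(\theta+\eps)$, and letting $\eps\to0$ proves
(a).\hfill$\blacksquare$

\subsection{The Case $\ell=k-1$}
Number $k$ of the slots $0,\dots,\ell$. The initial nodes in the other
$n-k$ slots form a set $O$ and never fail. The messages of $O$ are
functions of $(D_O,Q_O)$, and $D_O$ comes from the source. This has the
following consequence.
\begin{itemize}
\item[($*$)] Given $D_O$ and all messages that $O$ has sent so far, the
next messages of $O$ are independent of $S$, all past downloads and all
coins outside $O$, taken together.
\end{itemize}

\emph{The failure sequence.} Fix $\eps>0$. We run stages
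$j=\ell,\ell-1,\dots,1$. In stage $j$ only slots $0,\dots,j-1$ fail. Let
$\Omega_j$ consist of $S$, $D_O$ and the messages sent by $O$ before the
stage. For a finite sequence $\sigma$ of failures in these slots, let
$U_j(\sigma)$ be the tuple of all $W_v$, where $v$ occupies one of the
slots $j+1,\dots,\ell$ or is born during $\sigma$. Stage $j$ is a
sequence $\sigma_j$ for which $I(\Omega_j;U_j(\sigma_j))$ is within
$\eps$ of its supremum over $\sigma$. The supremum is at most
$H(\Omega_j)<\infty$.

After stage $1$, slots $0,1,\dots,\ell$ fail once each, in this order.
Call the new nodes $v_0,\dots,v_\ell$, and let $M_j$ be the messages
from $O$ to $v_j$. Let $X_1$ consist of $D_O$ and all messages of $O$
before $M_0$, and put $X_{j+1}=(X_j,M_j)$ for $j\ge1$. We show that
$M_0$ must carry $R$ symbols for each of $k$ different purposes.

\emph{The first $R$ symbols.} Let $E_0$ be the nodes in slots
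$1,\dots,\ell$ when $v_0$ is born. They form an admissible set, and
together with $v_0$ they recover $S$. The coins of $v_0$ are independent
of $(S,W_{E_0},M_0)$, so $(W_{E_0},M_0)$ determines $S$. By ($*$),
\begin{equation}\label{eq:first}
R=I(S;M_0|W_{E_0})\le H(M_0)-H(M_0|X_1).
\end{equation}

\emph{The other $\ell R$ symbols.} Fix $j\in\{1,\dots,\ell\}$. Let $E_j$
contain the nodes in slots $j+1,\dots,\ell$ at the start of stage $j$,
and all nodes born from then on, up to and including $v_j$, except
$v_0$. This set is admissible, because slot $j$ is honest until $v_j$ is
born, and slot $0$ is honest from then on.

Let $G=W_{E_j\setminus\{v_j\}}$. Then $G$ contains $U_j(\sigma_j)$, and
$(G,W_{v_0})=U_j(\sigma')$ for a longer sequence $\sigma'$ confined to
slots $0,\dots,j-1$. Hence $I(\Omega_j;W_{v_0}|G)\le\eps$.

The pair $(G,M_j)$ is part of Eve's view, so it is independent of $S$.
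The triple $(G,M_j,W_{v_0})$ determines $D_{v_j}$. It therefore
determines $S$, by \eqref{eq:rec} applied to slots $0,\dots,\ell$ just
after $v_j$ is born. It follows that
\begin{align}
R&=I(S;W_{v_0}|G,M_j)\le I(\Omega_j,M_j;W_{v_0}|G)\notag\\
&\le\eps+H(M_j|G,\Omega_j)-H(M_j|G,\Omega_j,W_{v_0})\notag\\
&\le\eps+H(M_j|X_j)-H(M_j|X_j,M_0)\notag\\
&=\eps+H(M_0|X_j)-H(M_0|X_{j+1}).\label{eq:other}
\end{align}
The third line uses ($*$) and the fact that $(G,\Omega_j)$ contains
$X_j$. Adding \eqref{eq:first} to \eqref{eq:other} for $j=1,\dots,\ell$
gives
\[
kR\le\ell\eps+H(M_0)\le\ell\eps+(n-k)\beta .
\]
Letting $\eps\to0$ proves (b).\hfill$\blacksquare$

\section{Codes for the Bandwidth-Limited Regime}\label{sec:codes}
Both of our codes are linear, so secrecy can be checked with the
following standard criterion.

\begin{lemma}\label{lem:linear}
Suppose that $W_E$ is a linear function of $S$ and of an independent
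uniform vector $Z$. If for every $s$ there is a value of $Z$ that gives
$W_E=0$ when $S=s$, then $I(S;W_E)=0$.
\end{lemma}
\begin{IEEEproof}
Shifting $Z$ by that value preserves its distribution. So $W_E$ has the
same distribution under $S=s$ as under $S=0$.
\end{IEEEproof}

The value of $Z$ may depend on $E$ and on the whole failure sequence,
although the code knows neither $E$ nor the future.

\subsection{Example}\label{sec:example}
Let $n=\ell+2$, $k=\ell+1$ and $R=1$. This includes the system
$\mathcal D(4,3)$ with $\ell=2$ that serves as the example in
\cite{PRR}. As there, we start from the layout of \cite{RSKR}. Each pair
of active nodes shares a symbol $x_{uv}=x_{vu}$, and
$S=\sum_{u<v}x_{uv}$, where $u<v$ means that $u$ is older. Any $n-1$
nodes hold all these symbols and recover $S$.

We add spare keys. For active nodes $u<v$ and each active node $w<v$
other than $u$, the nodes $u$ and $v$ share a uniform key $z_{uv}^w$.
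The source chooses the initial keys independently, and the initial
symbols uniformly subject to their sum. When $w$ fails and $w'$ replaces
it, the following happens.
\begin{enumerate}
\item Each pair of survivors $u<v$ with $w<v$ replaces $x_{uv}$ by
$x_{uv}+z_{uv}^w$.
\item Each survivor $u$ sends to $w'$, and also stores, the symbol
\[
x_{uw'}=x_{uw}-\sum_{v:\ v>u,\ v>w}z_{uv}^w ,
\]
where $v$ ranges over the survivors.
\item Each survivor $u$ generates, stores and sends a new key
$z_{uw'}^{y}$ for each of the $\ell$ other survivors $y$.
\end{enumerate}
All variables indexed by $w$ are then erased. The sum of the symbols is
unchanged, and $\beta=\ell+1=k$.

To apply Lemma~\ref{lem:linear}, fix $s$, the failures and $E$. At least
two honest nodes are active at all times. We arrange that the two oldest
of them share the symbol $s$, and that all other symbols are zero. We
choose the initial symbols in this way. We set $z_{uv}^w=s$ if, when $w$
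fails, $u$ and $w$ are the two oldest honest active nodes and $v$ is the
third oldest. This key exists because $v$ is younger than both $u$ and
$w$. All other keys are set to zero.

Consider the failure of a node $w$. If $w$ is not one of the two oldest
honest nodes, then step 1 changes nothing and step 2 sends zeros.
Otherwise, let $u$ be the other one of the two. If a third honest node
is active, let $v$ be the oldest such node. Then $x_{uv}$ becomes $s$,
and $u$ sends $s-s=0$. If there is no third honest node, then $\ell$
survivors are compromised, so $w'$ is honest, and it receives
$x_{uw'}=s$. In each case the arrangement is preserved.

Nonzero symbols and keys are shared only by honest pairs. So $W_E=0$,
and the code is secure.

\subsection{A Code for All Parameters}
For general $\ell<k<n$, run an independent copy of this code on every
set of $\ell+2$ slots. Each copy is secure, because at most $\ell$ of
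its active nodes are compromised at any time. The copies use independent
randomness, so Lemma~\ref{lem:linear} applies to all of them together,
whatever symbols they store.

A data collector decodes every copy in which it has at least $\ell+1$
slots. There are
\[
R=\binom{k}{\ell+2}+(n-k)\binom{k}{\ell+1}
\]
such copies. We encode the file with an MDS code of length
$\binom n{\ell+2}$ and dimension $R$, and store one coded symbol in each
copy. Two slots lie in $\binom{n-2}{\ell}$ common copies, so
$\beta=(\ell+1)\binom{n-2}\ell$. This proves
Theorem~\ref{thm:lower}(a).\hfill$\blacksquare$

\subsection{Code Construction for Large $\ell$}
We now prove Theorem~\ref{thm:lower}(b). We use three known tools:
packed secret sharing \cite{FY}, resharing \cite{DJ,BELO}, and the
minimum-bandwidth product-matrix code \cite{RSK}. They cannot be applied
directly. If the resharing messages for a slot were sent to each new
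node in that slot, then repeated failures would show all of them to Eve.
We therefore give a new node only one-time pads and public data. Its
share is defined later, when the group that it belongs to has been
fixed, by public data that is delivered to \emph{younger} nodes. The
node itself need not learn its share.

Put
\[
t=a+\ell,\qquad b=t+2a+2 .
\]
By the choice of $a$,
\begin{equation}\label{eq:k}
n>k\ge t+b+2a+2 .
\end{equation}
Fix $n+a$ distinct points of $\F$: the points $e_1,\dots,e_a$, and one
point for each slot. We write $\xi_v$ for the point of the slot of node
$v$.

\emph{Blocks and pads.} A \emph{block} is a symmetric polynomial
$P(x,y)$ over $\F$ of degree less than $a$ in each variable. The blocks
form a space $\B$ of dimension $a(a+1)/2$. The file is a matrix
$S\in\B^{a\times a}$, so $R\ge a^4/2$. When a node $v$ is born, each
helper $u$ generates two uniform blocks $z_{uv}$ and $z_{vu}$, stores
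them, and sends them to $v$. The new node also generates a block
$z_{vv}$. These blocks are the \emph{pads}.

\emph{Public blocks.} The \emph{piece} of a block $P$ for node $v$ is
$P(\xi_v,y)$. It has $a$ symbols and is linear in $P$, and the pieces of
any $a$ active nodes determine $P$. Once $a+1$ active nodes hold their
pieces, $P$ can be \emph{maintained} as follows. At each repair, $a$
surviving holders $u$ send $P(\xi_u,\xi_w)$ to the new node $w$, which
interpolates its own piece by symmetry. This costs a helper at most one
symbol per block.

\emph{Sharings.} A \emph{sharing} of $M\in\B^{a\times a}$ is a
polynomial $f$ of degree less than $t$, with coefficients in $\B^a$,
such that $f(e_p)$ is row $p$ of $M$ for $p=1,\dots,a$. It has a set of
\emph{owners}. For each owner $u$, the share is split as
\[
f(\xi_u)=y_u+c_u .
\]
The \emph{private part} $y_u\in\B^a$ is stored by $u$. The $a$ blocks of
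the \emph{public part} $c_u\in\B^a$ are maintained as above.

\emph{Handoffs.} For a time $\tau$, let $N(\tau)$ be the number of
currently active nodes that were born after $\tau$. Each repair
increases $N(\tau)$ by $0$ or $1$. A \emph{handoff} that starts at time
$\tau$ ends when $N(\tau)=a+1$. Exactly $a+1$ of the nodes that were
active at its start have failed by then. Its \emph{senders} are active
owners of a sharing $f$ of $M$, and its \emph{receivers} are a set of
nodes active at time $\tau$.

At the start, each sender $u$ picks a uniform polynomial $g_u$ over $\B$
of degree less than $t$, subject to $g_u(e_r)=(y_u)_r$ for
$r=1,\dots,a$. For each receiver $v$ it computes and stores
\[
m_{uv}=g_u(\xi_v)-z_{uv}.
\]
While it is active, it sends to every node born during the handoff that
node's pieces of all these blocks.

At the end, fix a set $I$ of $t$ senders that are still active, and let
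$L_u$, $u\in I$, be the Lagrange polynomials of their points. Let $h_u$
be the polynomial of degree less than $a$ with $h_u(e_r)=(c_u)_r$. For
each receiver $v$ and $p=1,\dots,a$, define
\begin{align*}
(y'_v)_p&=\sum_{u\in I}L_u(e_p)\,z_{uv},\\
(c'_v)_p&=\sum_{u\in I}L_u(e_p)\big(m_{uv}+h_u(\xi_v)\big).
\end{align*}
Then $y'_v+c'_v=f'(\xi_v)$, where
$f'_p=\sum_{u\in I}L_u(e_p)(g_u+h_u)$. Moreover,
\[
f'_p(e_r)=\sum_{u\in I}L_u(e_p)f(\xi_u)_r=f(e_p)_r=M_{pr}.
\]
So $f'$ is a sharing of the transpose of $M$, owned by the receivers.

Each surviving receiver computes $y'_v$ from its pads. The $a+1$ active
nodes born during the handoff hold their pieces of every $c_u$. They
also hold their pieces of $m_{uv}$ for $u\in I$, since $u$ was a helper
for each of them. By linearity they compute their pieces of every
$c'_v$, and these blocks are maintained from then on. Thus, while $f'$
is kept, every active node born after the start of the handoff holds its
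pieces of the public parts of $f'$.

\emph{Schedule.} Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time
at which $N(\tau_j)=b$. Let $A_j$ be the set of nodes active at time
$\tau_j$. For $j\ge1$ the set $F_j=A_j\setminus A_{j-1}$ has $b$ nodes.

\emph{Version $0$} is a uniform sharing of $S$ that the source gives to
$A_0$, with all public parts equal to zero. At time $\tau_j$, $j\ge1$,
we start two consecutive handoffs:
\begin{enumerate}
\item from $A_{j-1}\cap A_j$, as owners of version $j-1$, to $F_j$;
\item from the survivors of $F_j$ to the survivors of $A_j$.
\end{enumerate}
The result is a sharing of $S$, which we call \emph{version $j$}. The
intermediate sharing is then erased.

At most $2a+2$ nodes of $A_j$ fail during the two handoffs. Since
$2a+2<b$, the time $\tau_{j+1}$ cannot come before both have ended.
Enough senders survive, because $n-b-(a+1)\ge t$ by \eqref{eq:k}, and
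$b-(2a+2)=t$.

No pad is used twice. Indeed, if $z_{uv}$ is used in creating version
$j$, then the younger of $u$ and $v$ lies in $F_j$, which determines
$j$. The pad is used in the first handoff if $u\notin F_j$, and in the
second if $u\in F_j$.

\emph{Retained versions.} Old nodes hold no pieces of recent versions,
so several versions must be kept. We keep a list
$0=j_0<j_1<\dots<j_\nu$ and append each version when it is completed.
For $1\le i\le\nu$, the $i$th \emph{gap} is the set of active nodes in
$A_{j_i}\setminus A_{j_{i-1}}$. A new gap has at most $b$ nodes, and
failures only shrink it. Whenever gaps $i$ and $i+1$ together have at
most $b$ nodes, version $j_i$ is erased and the two gaps merge. Thus
every gap has at most $b$ nodes,\begin{equation}\label{eq:nu}
\nu\le 2n/b+1,
\end{equation}
and the first and the latest version are always kept.

\emph{Reconstruction.} Let $K$ be a set of $k$ active nodes. Version
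$j_\nu+1$ is not yet complete, so at most $b+2a+2$ active nodes lie
outside $A_{j_\nu}$. By \eqref{eq:k}, some retained version $j$
therefore has $|K\cap A_j|\ge t$. Take the earliest one. If $j=0$, then
$K$ holds $t$ shares and recovers $S$.

Otherwise the gap bound gives $|K\cap A_j|\le t-1+b$. At most $a+1$
active nodes were born during the first handoff for version $j$. So at
least $k-t-b-a\ge a$ members of $K$ were born after the second handoff
began. Their pieces determine all public parts of version $j$. Together
with $t$ private parts from $K\cap A_j$, these determine $S$.

\emph{Secrecy.} Fix $s$, the failures and an admissible set $E$. We
choose the randomness so that every public block is zero and every
private part of a node in $E$ is zero.

At most $\ell$ initial nodes are in $E$, and $t=a+\ell$. So version $0$
can be chosen to be a sharing of $s$ that vanishes at their points. Now
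consider a handoff, and suppose that the two properties hold before it.
A sender $u\in E$ has $y_u=0$, and we take $g_u=0$. The receivers are
active at the same time, so at most $\ell$ of them are in $E$. For an
honest sender $u$ we can therefore choose $g_u$ to vanish at the points
of those receivers.

We then set $z_{uv}=g_u(\xi_v)$, which is consistent because no pad is
used twice. All $m_{uv}$, and hence all $c'_v$, are zero. Every pad with
$u\in E$ or $v\in E$ is zero, so $y'_v=0$ for $v\in E$. Finally, we set
all unused pads and coins to zero.

A download consists of an initial share, or of pads and pieces of public
blocks. Hence $W_E=0$, and Lemma~\ref{lem:linear} gives \eqref{eq:sec}.

\emph{Bandwidth and storage.} In one repair a helper sends two pads,
which is $a(a+1)$ symbols. As a sender it transmits at most $n$ pieces,
which is $na$ symbols. It also sends at most one symbol for each
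maintained block. These blocks belong to at most $\nu+1$ sharings, each
with at most $na$ blocks. By \eqref{eq:nu}, $b\ge3a$ and $a+1\le n/6$,
the total is at most
\[
a(a+1)+na+\tfrac23n^2+2na\le\tfrac32n^2 .
\]
So we may take $\beta=\lfloor 3n^2/2\rfloor$, and
$R/\beta\ge a^4/(3n^2)$.

A node discards its pads with failed nodes, and the data of a handoff
once it has ended. It then stores $O(n)$ whole blocks and $O(n^2)$
pieces, so $\alpha=O(n^2a)=O(n\beta)$. This proves
Theorem~\ref{thm:lower}(b).\hfill$\blacksquare$

\section{Conclusion}\label{sec:con}
We studied storage systems that must remain secret while the set of
compromised nodes keeps changing. With write-once storage this is
impossible. If nodes may remember their own coin tosses, ordinary repair
traffic is enough for every $\ell<k$. For $\ell\le(1/2-\eps)k$, the loss
relative to the capacity of \cite{PRR} is a constant factor exactly when
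the rate $k/n$ is bounded away from zero. We also found the order of the
capacity for $\ell=1$, and its exact value when $n=k+1$ and $\ell=k-1$.

Our bounds do not determine the order of the capacity in general. They
leave a gap at low rates when $\ell\ge2$, and we do not know whether a
constant fraction of \eqref{eq:static} can be kept when, for example,
$\ell=3k/4$ and $n=2k$. Our codes also need all $n-1$ survivors as
helpers. The tradeoff with storage, and the case of active adversaries,
remain open.

\end{document}
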